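# On the Complexity of Minimum Inference from Samples with Missing Lengths

Claude

*Autonomous unpublished manuscript*

We study the problem of finding a smallest finite automaton that agrees with a sample classifying all binary strings of certain lengths, the greatest being $n$, and no other strings. Assume $P\ne NP$. If only the length $n$ is present, approximation ratio $n$ is attainable in polynomial time and $(1-\epsilon)n$ is not. If only one length $\mu$ is absent, where $\epsilon n\le\mu<n$, the best attainable ratio is $\Theta(\min(n-\mu+1,\ n/\log n))$.

## 1. Introduction

Gold (1978) showed that it is $NP$-hard to find a deterministic automaton with the fewest states that agrees with a finite sample. The classical tractable case is the following.

**Theorem 1** (Trakhtenbrot and Barzdin, 1973). *If the sample classifies exactly the strings of lengths $1,\dots,n$, a smallest automaton can be found in polynomial time.*

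Angluin (1978) examined how many strings can be removed from such a sample. She observed that removing $O(n)$ strings does no harm, and proved:

**Theorem 2** (Angluin). *For each $\epsilon>0$, the problem is $NP$-hard for samples that lack fewer than $2^{\epsilon(n+1)}$ of the strings of lengths $1,\dots,n$.*

The missing strings in her proof form a specially designed pattern below one prefix. We ask how far Theorem 1 extends when no such pattern is allowed, so that each length is either wholly present or wholly absent. Natural examples are the truth table of a Boolean function and a complete sample from which the short strings have been dropped. For all such samples it is easy to come within a factor $n$ of the optimum.

In Section 3 we prove that, when a single length is present, ratio $(1-\epsilon)n$ is $NP$-hard. Thus the ordered decision diagram of a truth table, which makes no attempt to share states between levels, has an asymptotically optimal guarantee unless $P=NP$. We also prove that *every* efficiently computable choice of lengths that omits some length between $\epsilon n$ and $n$ gives an $NP$-hard problem. The reductions are deterministic.

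In Section 4 we consider a single omitted length $\mu\ge\epsilon n$. Here the easy ratio is at most $n-\mu+1$. Unless $P=NP$, this is asymptotically optimal as long as it is below a small multiple of $n/\log n$. For instance, if only the length $n-1$ is omitted, ratio $2$ is attainable and every smaller constant is $NP$-hard. Beyond order $n/\log n$ the easy ratio ceases to be optimal: we give an algorithm with ratio $O(n/\log n)$, which matches the lower bound. In terms of the number $N$ of strings in the sample, the approximation threshold is therefore $\log N$ when one length is present, and $\Theta(\log N/\log\log N)$ when only the length $\lfloor\epsilon n\rfloor$ is absent, for fixed $0<\epsilon<1$.

For unrestricted samples, much larger ratios are hard (Pitt and Warmuth, 1993; Chalermsook, Laekhanukit, and Nanongkai, 2014). Dumitru, Yoshinaka, and Shinohara (2026) prove inapproximability for prefix-closed samples. Gaps of that size cannot occur for our samples, because of the upper bound $n$. Other sufficient conditions for tractability are given by Vázquez de Parga, García, and López (2016) and Zhang (2020). We know of no earlier hardness result, even for exact optimization, for samples whose domains are determined by length alone.

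## 2. Definitions

Let $U=\{0,1\}$ and $[k]=\{1,\dots,k\}$. Logarithms have base two.

A *sample* is a function from a finite set of nonempty strings over $U$ to $U$, regarded as a set of pairs. Two samples are *compatible* if their union is a sample. The *residual* $f/u$ of a sample $f$ by a string $u$ is the sample $v\mapsto f(uv)$, defined for the nonempty $v$ with $uv$ in the domain of $f$.

As in Angluin (1978), a *machine* is a deterministic finite automaton that outputs one bit on each transition. We write $\delta(u)$ for the state reached from the initial state on input $u$. A state *realizes* a sample $f$ if, for each $u$ in the domain of $f$, the last output on reading $u$ from that state is $f(u)$. A machine *agrees with* $S$ if its initial state realizes $S$. The least number of states of such a machine is $\mathrm{opt}(S)$. Acceptors are discussed in Section 5.

A *length set of height $n$* is a set $D\subseteq[n]$ with $n\in D$. It *omits* the members of $[n]\setminus D$. A sample is *$D$-complete* if its domain is the set of all strings with length in $D$. For such inputs, polynomial time means time $2^{O(n)}$. A sequence $D(n)$ of length sets is *admissible* if $D(n)$ has height $n$ and can be computed in time $2^{O(n)}$.

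The *shifts* of $D$ are the sets
$$D_\tau=\{m\ge1: m+\tau\in D\},\qquad \tau\ge0.$$
We let $\kappa(D)$ be the largest number of shifts that are pairwise incomparable under inclusion.

*Ratio $\rho(n)$ is $NP$-hard* for a class of samples if a deterministic polynomial time algorithm maps propositional formulas to pairs $(S,t)$, with $S$ in the class, so that $\mathrm{opt}(S)\le t$ for satisfiable formulas and $\mathrm{opt}(S)>\rho(n)t$ for the others.

A *constraint system of arity $d$* has a set $V$ of variables over a finite alphabet and a list $C$ of constraints. A constraint $c$ is a predicate on $d$ distinct variables $v_1(c),\dots,v_d(c)$. Distinctness can always be arranged by using dummy variables. We assume that each variable occurs in some constraint. The *value* of the system is the largest fraction of its constraints satisfied by one assignment.

## 3. On the Effect of Omitting Lengths

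We begin with the easy upper bound. Its first step is the closed cover construction of Paull and Unger (1959).

**Lemma 1.** *Let $\Phi$ be a finite family of samples. Suppose that $S$, and each $f/a$ with $f\in\Phi$ and $a\in U$, is contained in a member of $\Phi$. Then a machine with state set $\Phi$ that agrees with $S$ can be constructed in polynomial time.*

*Proof.* On input $a$, move from $f$ to a member containing $f/a$, and output $f(a)$ if it is defined. Induction on the length of the input shows that the state $f$ realizes $f$. Start at a member containing $S$. ∎

**Proposition 1.** *For a $D$-complete sample $S$, an agreeing machine with at most $\kappa(D)\,\mathrm{opt}(S)\le n\,\mathrm{opt}(S)$ states can be found in polynomial time.*

*Proof.* Apply Lemma 1 to the residuals of $S$ that are maximal under inclusion. Each is realized by a state of a smallest machine. Two distinct maximal residuals realized by the same state are compatible, so their domains are incomparable. The domain of $S/u$ consists of the strings with length in $D_{|u|}$. Hence a state realizes at most $\kappa(D)$ maximal residuals. ∎

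Theorem 1 is the case $D=[n]$, where $\kappa(D)=1$. Our lower bounds are as follows.

**Theorem 3.** *For every $\epsilon>0$, ratio $(1-\epsilon)n$ is $NP$-hard for $\{n\}$-complete samples.*

**Theorem 4.** *For every $0<\epsilon<1$ there is an $\eta>0$ with the following property. Let $D(n)$ be admissible, and put*
$$k(n)=\min\bigl(\kappa(D(n)_{\lfloor\epsilon n\rfloor}),\ \lfloor\eta n/\log n\rfloor\bigr).$$
*If $k(n)\ge2$ for all large $n$, then ratio $(1-2/n)k(n)$ is $NP$-hard for $D(n)$-complete samples.*

One construction proves both theorems. A machine enters the same submachine after each of $k$ prefixes of different lengths, and the sample shows it through a different set of suffix lengths each time. The submachine holds an assignment to a constraint system, divided into shares by the method of Shamir (1979). No single view shows enough shares to reveal anything, so the sample can be computed without knowing the assignment.

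A state that serves two views, however, commits itself to values for the variables of one constraint. We make this affordable only if the values satisfy the constraint and few different values are used for each variable. Secret sharing was used earlier, in a different construction, by Hirahara (2022) to prove hardness of learning programs and circuits.

The following notion records what we need from $D$. For $1\le w<k\le n$, a *$(k,w,h)$-frame* for $D$ consists of

- distinct integers $\tau_1,\dots,\tau_k\ge0$,
- distinct $w$-element sets $J_1,\dots,J_k\subseteq[k]$, and
- sets $H_1,\dots,H_k\subseteq\{h,\dots,n\}$,

such that for all $i,j\in[k]$,
$$(\tau_i+H_j)\cap D\ne\varnothing\quad\text{iff}\quad j\in J_i. \tag{1}$$

**Proposition 2.** *For each $d$ there is a constant $\gamma$ such that the following holds for all large $n$. Suppose we are given a constraint system of arity $d$ over a prime field $F$ with $|F|\ge n^{10}$, and a $(k,w,h)$-frame for a length set $D$ of height $n$, where*
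$$h\ge\gamma(\log|C|+w\log|F|).$$
*In time $2^{O(n)}$ we can compute a $D$-complete sample $S$ and an integer $T$ such that*

(a) *if the system has value $1$, then $\mathrm{opt}(S)\le(1+1/n)T$;*

(b) *if it has value at most $n^{-17d}$, then $\mathrm{opt}(S)\ge(k-1/n)T$.*

*Proof.* Regard $[k]$ as a subset of $F$. A *polynomial* will mean one over $F$ of degree at most $w$. Its *secret* is its coefficient of degree $w$. There is exactly one polynomial with a prescribed secret and prescribed values at $w$ points, and exactly one with prescribed values at $w+1$ points.

For $i\ne i'$, let $I(i,i')$ consist of $J_i$ and the least element of $J_{i'}\setminus J_i$. The set of *addresses* is $E=C\times(F^w)^d$. A *test* is one of the following:

- a *clock test* $(\theta_0,c_0)\in[n]\times C$;
- a *constraint test* $(i,i',G_1,\dots,G_d)$, where $i\ne i'$ are in $[k]$ and the $G_t$ are polynomials;
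- a *variable test* $t\in[d]$.

Let $\ell$ be the least integer such that $2^\ell$ is at least $|E|$, $|V\times F|$, and the number of tests. Fix $\ell$-bit codes $\langle\cdot\rangle$ for each of these three sets. Fix also codes of $\lceil\log k\rceil\le\ell$ bits for $[k]$. Put
$$\beta=\lceil3\ell/w+10\log n\rceil,\qquad B=2^\beta,\qquad L=(w+1)\beta.$$
Both $\ell$ and $L$ are $O(\log|C|+w\log|F|)$. We choose $\gamma$ so that
$$4L+4\ell+3<h. \tag{2}$$

Let $b\ge0$ be the largest integer with $|E|(2^{b+1}-1)\le2^L/n$, and set
$$T=|E|(2^{b+1}-1).$$
Then $b\le L$ and $T>2^L/(3n)$. Since $B\ge n^{10}$ and $|E|\ge n^{10}$,
$$kT\le2^L,\qquad 2^{3\ell}\le B^w\le3T/n^9,\qquad 2^b\le T/n^{10}. \tag{3}$$

For $v\in V$, let $\pi(v)$ be the number of constraints containing $v$, divided by $d|C|$. Thus $\sum_v\pi(v)=1$. Define the integer $b_v$ by
$$\frac{\pi(v)T}{2n^8}<|F|^w\,2^{b_v}\le\frac{\pi(v)T}{n^8}. \tag{4}$$
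Clearly $b_v\le L$. For $n\ge3d$ we also have $b_v\ge0$, by (3) and $2^\ell\ge|C||F|^w$.

*Messages.* A *record* $(c,P_1,\dots,P_d)$ consists of a constraint and $d$ polynomials. Suppose we are given a record, an integer $\theta$, a test, and a string $Y\in U^L$. Divide $Y$ into blocks $0,\dots,w$ of length $\beta$. We define *messages* $W_1,\dots,W_k$, each padded on the right with zeros to length $L+\ell$.

(i) For a clock test $(\theta_0,c_0)$, if $(\theta,c)=(\theta_0,c_0)$ then every $W_j$ is $Y$ with block $0$ replaced by zeros. Otherwise every $W_j$ is $Y$ with block $w$ replaced by zeros.

(ii) For a constraint test $(i,i',G_1,\dots,G_d)$, write $I(i,i')=\{j_0<\dots<j_w\}$. Call $j_g$ *active* if the secrets of $G_1,\dots,G_d$ violate $c$ and $P_t(j_g)=G_t(j_g)$ for all $t$. If $j_g$ is active, $W_{j_g}$ is block $g$ of $Y$. All other messages consist of zeros.

(iii) For a variable test $t$, let $v=v_t(c)$. Then $W_j$ is $\langle v,P_t(j)\rangle$ followed by the first $b_v$ symbols of $Y$.

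In each case $W_j$ depends on the polynomials of the record only through their values at $j$.

*The machines.* For every assignment $x:V\to F$ we define a machine $M_x$. Its *clock* counts the symbols read, excluding the initial run of zeros. It passes through the following stages.

1. Read $0^{\tau_i}1\langle e\rangle$, for some $i$ and some address $e=(c,r_1,\dots,r_d)$. Form the record $(c,P_1,\dots,P_d)$ in which $P_t$ has secret $x(v_t(c))$ and takes the values $r_t$ at the points of $J_i$, in increasing order. Forget $i$ and $e$.
2. Read and store a string $y$ of length $b$.
3. Read one symbol. If it is $0$, take every message to be $y$ padded with zeros, forget the record, and go to stage 6. If it is $1$, forget $y$ and read up to and including the next $0$. Let $\theta$ be the clock value at that moment.
4. Read the code of a test.
5. Read $Y\in U^L$. This determines the messages.
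6. Read the code of some $j\in[k]$, and then read the string $W_j$.
7. Ignore the remaining input, and output $1$ whenever the clock value is in $H_j$.

All other outputs are $0$. The machine enters a dead state if the input departs from this format or the clock exceeds $n$.

Let $S$ be the $D$-complete sample of the outputs of $M_0$, the machine for the zero assignment. It can be computed in time $2^{O(n)}$ by simulation.

**Lemma 2.** *Every $M_x$ agrees with $S$. If $x$ satisfies all the constraints, $M_x$ can be implemented with at most $(1+1/n)T$ states.*

*Proof.* Suppose $|u|\in D$ and $M_x$ outputs $1$ on $u$. Let $i$ and $j$ be the indices read in stages 1 and 6. Then $|u|-\tau_i\in H_j$, so $j\in J_i$ by (1). The values $P_t(j)$ are therefore entries of the address, and $W_j$ does not depend on $x$. Nor does the division of $u$ into stages. Hence every $M_{x'}$ outputs $1$ on $u$, which proves the first assertion.

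Now let $x$ satisfy all the constraints. There are exactly $|E|$ records with the secrets prescribed by $x$. A state of stage 2 is a record together with a string of length at most $b$, and these determine the clock. There are $T$ such states.

Stages 1 and 7 and the dead state need $O(n2^\ell+n^2)$ states. Every remaining state consists of control information and a memory. The control information is the stage, the clock, the position within the stage, and the part of $\langle j\rangle$ read so far. It has $O(n^3)$ values, and in stage 4 it determines $\theta$. We count the values of the memory, treating unread symbols of $Y$ as zeros.

- While waiting in stage 3, and in stage 4, it holds a record and a prefix of a code. This gives at most $2^{2\ell+1}$ values.
- After a jump from stage 3 to stage 6, it holds $y$. This gives $2^b$ values.
- After a clock test, it holds the result of the comparison and $w$ blocks. This gives $2B^w$ values.
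- After a variable test, it holds $v$, a polynomial with secret $x(v)$, and $b_v$ symbols. By (4) this gives at most $T/n^8$ values.
- After a constraint test, it holds the pair $(i,i')$ named in the test, the set of active points, and their blocks.

In the last case the $w+1$ points cannot all be active. If they were, we would have $G_t=P_t$ for all $t$, although the secrets of the $P_t$ satisfy $c$ and those of the $G_t$ violate it. The number of values in this case is thus at most
$$k^2\bigl((B+1)^{w+1}-B^{w+1}\bigr)\le k^2(w+1)(B+1)^w\le3n^3B^w.$$
By (3), the memory has $O(T/n^6)$ values altogether. So there are $O(T/n^3)$ states besides those of stage 2, which is at most $T/n$ for large $n$. ∎

This proves (a). For (b), assume the system has value at most $n^{-17d}$, and let $M$ be a machine that agrees with $S$. From now on $\delta$ refers to $M$, while stages and messages refer to $M_0$. We may assume that $M$ has fewer than $kT$ states, and hence fewer than $2^L$.

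**Lemma 3.** *Let $u$ and $\tilde u$ have equal length and begin with $0^{\tau_i}1$. Suppose both lead to the start of stage 6 with clock at most $3L+2\ell+3$, and let their messages be $W_j$ and $\tilde W_j$. If $\delta(u)=\delta(\tilde u)$, then $W_j=\tilde W_j$ for all $j\in J_i$.*

*Proof.* Let $j\in J_i$, and choose $m\in H_j$ with $\tau_i+m\in D$. By (2) we can pad $\langle j\rangle W_j$ to a string $z$ with $|uz|=\tau_i+m$. Both $uz$ and $\tilde uz$ are in the domain of $S$, and $S(uz)=1$. Hence $S(\tilde uz)=1$, which requires $\tilde W_j=W_j$. ∎

Consider the $kT$ strings
$$u(i,e,y)=0^{\tau_i}1\langle e\rangle y,\qquad i\in[k],\quad e\in E,\quad |y|\le b.$$
Two distinct such strings *collide* if they lead to the same state of $M$. Let $\sigma=1^{b+1}0$. Whatever the length of $y$, the string $u(i,e,y)\sigma$ leads to the start of stage 4, with $\theta=\ell+|y|+b+3$. All strings to which we apply Lemma 3 below therefore satisfy its bound on the clock.

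**Lemma 4.** *Suppose $u=u(i,e,y)$ and $u'=u(i',e',y')$ collide. Then*

(i) *$|y|=|y'|$, and $e$ and $e'$ have the same constraint $c$;*

(ii) *$i\ne i'$;*

(iii) *the secrets of $G_1,\dots,G_d$ satisfy $c$, where $G_t$ is the polynomial whose values on $J_i$ are those given by the $t$th vector of $e$, and whose value at the remaining point of $I(i,i')$ is the one given by the $t$th vector of $e'$.*

*Proof.* For every test $\xi$ and every $Y\in U^L$ we have
$$\delta(u\sigma\langle\xi\rangle Y)=\delta(u'\sigma\langle\xi\rangle Y).$$
Call this state $q_\xi(Y)$. Since $M$ has fewer than $2^L$ states, the map $q_\xi$ is not injective.

Suppose (i) fails. Then the pair $(\theta,c)$ of $u\sigma$ differs from that of $u'\sigma$. Let $\xi$ be the clock test given by the first pair, and suppose $q_\xi(Y)=q_\xi(\tilde Y)$. Lemma 3, applied to the two extensions of $u$, shows that $Y$ and $\tilde Y$ agree outside block $0$. Applied to the two extensions of $u'$, it shows that they agree outside block $w$. As $w\ge1$, the map $q_\xi$ is injective, a contradiction.

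Suppose $i=i'$. By (i), $|u|=|u'|$. Append $\sigma\langle t\rangle0^L$ to both strings, for each variable test $t$. Lemma 3 then gives $e=e'$. Appending $0^{b-|y|+1}$ instead gives $y=y'$. Thus $u=u'$, contrary to the definition of a collision. This proves (ii).

Suppose (iii) fails, and let $\xi=(i,i',G_1,\dots,G_d)$. All points of $J_i$ are active for the record of $u$. The remaining point of $I(i,i')$ lies in $J_{i'}$ and is active for the record of $u'$. By Lemma 3, $q_\xi(Y)$ determines all $w+1$ blocks of $Y$, again a contradiction. ∎

The next lemma ends with the usual argument of choosing labels at random from short lists; see Arora et al. (1997).

**Lemma 5.** *Fix $i\ne i'$ and $0\le a\le b$. Let $E'$ be the set of addresses $e$ such that some $u(i,e,y)$ with $|y|=a$ collides with some $u(i',e',y')$. Then $|E'|\le|E|/n^3$.*

*Proof.* Choose one such collision for each $e\in E'$. Lemma 4 gives its constraint $c$ and polynomials $G_1,\dots,G_d$. Let $A$ be the set of all pairs $(v_t(c),G_t)$ obtained in this way, and let $A_v=\{G:(v,G)\in A\}$.

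For each $(v,G)\in A$, choose a collision $u,u'$ and an index $t$ that produce it. Consider the states
$$\delta(u\sigma\langle t\rangle Y)=\delta(u'\sigma\langle t\rangle Y),\qquad Y\in U^{b_v}0^{L-b_v}.$$
As $(v,G,Y)$ varies, the strings on the left all have the same length. By Lemma 4(i), so do those on the right. By Lemma 3, the state determines $v$, $Y$, and the values of $G$ on $I(i,i')$. It therefore determines $G$ too, so all these states are distinct. Hence $\sum_v|A_v|2^{b_v}<nT$, and (4) gives
$$\sum_v\pi(v)\,|A_v|/|F|^w<2n^9. \tag{5}$$

Choose $r_v\in F^w$ uniformly and independently for each variable $v$. Let $Z_v$ be the set of secrets of those members of $A_v$ that take the values $r_v$ on $J_i$. The expected size of $Z_v$ is $|A_v|/|F|^w$.

Choose also $c\in C$ uniformly. By (5), the expectation of $\sum_t|Z_{v_t(c)}|$ is less than $2dn^9$. This sum therefore exceeds $4dn^{12}$ with probability less than $1/(2n^3)$. The address $(c,r_{v_1(c)},\dots,r_{v_d(c)})$ is uniform in $E$. Whenever it belongs to $E'$, the product $\prod_tZ_{v_t(c)}$ contains a tuple satisfying $c$.

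Suppose $|E'|>|E|/n^3$. Then, with probability more than $1/(2n^3)$, this product contains a satisfying tuple and has at most $(4n^{12})^d$ elements, by the inequality of arithmetic and geometric means. Give each $v$ an independent uniform value from $Z_v$, or the value $0$ if $Z_v$ is empty. The expected fraction of satisfied constraints exceeds
$$(2n^3)^{-1}(4n^{12})^{-d}\ge n^{-17d},$$
a contradiction. ∎

By Lemmas 4 and 5, the number of strings $u(i,e,y)$ that take part in a collision is at most
$$k^2\sum_{a=0}^b2^a|E|/n^3\le T/n.$$
The other strings lead to distinct states, so $M$ has at least $(k-1/n)T$ states. This completes the proof of Proposition 2. ∎

We now need the following form of the PCP theorem, due to Raz and Safra (1997) and Arora and Sudan (2003), and extended by Dinur et al. (2011). It is the case of inverse polylogarithmic error in the range summarized by Dinur, Harsha, and Kindler (2015, Section 1).

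> There is an integer $d$ such that, for every constant $a$, a polynomial time algorithm transforms each formula of sufficiently large length $\nu$ into a constraint system of arity $d$ over an alphabet of size $(\log\nu)^{O(1)}$. The system has value $1$ if the formula is satisfiable, and value at most $(\log\nu)^{-a}$ otherwise.

*Proof of Theorems 3 and 4.* Fix $0<\epsilon<1$ and apply this result with $a=18d$. Let $n=\lceil\alpha\log\nu\rceil$ for a constant $\alpha\ge1$, and let $h=\lfloor\epsilon n\rfloor$. For large $\nu$ we have $(\log\nu)^{-18d}\le n^{-17d}$.

Embed the alphabet in a prime field $F$ with $n^{10}\le|F|\le n^{O(1)}$, and let the constraints reject all new values. This does not change the value of the system. We have $\log|C|=O(n/\alpha)$ and $\log|F|=O(\log n)$, with absolute implied constants. For suitable $\alpha$ and $\eta$ depending only on $\epsilon$, Proposition 2 thus applies to every $(k,w,h)$-frame with $w\le\eta n/\log n$. It runs in time polynomial in $\nu$, and produces the gap
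$$\frac{k-1/n}{1+1/n}>(1-2/n)k.$$
It remains to supply the frames.

For $D=\{n\}$, take
$$k=n-h+1,\qquad w=1,\qquad \tau_i=i-1,\qquad J_i=\{i\},\qquad H_j=\{n-\tau_j\}.$$
Condition (1) is immediate, and the gap exceeds $(1-2\epsilon)n$ for large $n$. Since $\epsilon$ is arbitrary, Theorem 3 follows.

For Theorem 4, let $D=D(n)$ and $k=k(n)$. Find pairwise incomparable shifts $D_{h+\tau_1},\dots,D_{h+\tau_k}$ with $\tau_i\ge0$, by exhaustive search in time $2^{O(n)}$. Take
$$w=k-1,\qquad J_i=[k]\setminus\{i\},\qquad H_j=\{m:h<m\le n,\ \tau_j+m\notin D\}.$$
Then $\tau_j+H_j$ misses $D$. For $i\ne j$, choose $m'\in D_{h+\tau_i}\setminus D_{h+\tau_j}$. We have $h+m'\in H_j$ and $\tau_i+h+m'\in D$. So (1) holds. ∎

**Corollary 1.** *Let $\epsilon>0$, and let $D(n)$ be an admissible sequence that, for all large $n$, omits some length at least $\epsilon n$. Then every constant ratio less than $2$ is $NP$-hard for $D(n)$-complete samples.*

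*Proof.* Let $\mu$ be the largest length omitted by $D=D(n)$. Then $1\in D_\mu\setminus D_{\mu-1}$ and $n-\mu+1\in D_{\mu-1}\setminus D_\mu$. Apply Theorem 4 with $\epsilon/2$. ∎

A stronger hypothesis lets us reach much shorter lengths. The exponential time hypothesis implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo, Paturi, and Zane, 2001).

**Corollary 2.** *Under the exponential time hypothesis, there is a constant $c$ such that*

(i) *no polynomial time algorithm attains ratio $n-c\log^2n$ on $\{n\}$-complete samples for all large $n$;*

(ii) *if an admissible sequence $D(n)$ omits a length at least $c\log^2n$ for all large $n$, then no polynomial time algorithm computes $\mathrm{opt}$ on $D(n)$-complete samples.*

*Proof.* For any $t$, the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998) transform such a formula, in time $\nu^{O(t)}$, into a system of arity $2$ over an alphabet of size $2^{O(t)}$. Its value is $1$ if the formula is satisfiable and at most $2^{-t}$ otherwise.

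Take $n=\lceil\sqrt\nu\rceil$ and $t=\lceil34\log n\rceil$, and embed the alphabet in a field as before. Proposition 2 applies with $w=1$ and $h=O(\log^2n)$. Use the first frame above for (i). For (ii), use the second frame with the two shifts from Corollary 1. Either algorithm would decide satisfiability in time $2^{O(\sqrt\nu)}$. ∎

## 4. Inference When Few Lengths Are Omitted

The term $n/\log n$ enters Theorem 4 because an address holds about $k$ shares of $\Theta(\log n)$ bits each. We now show that no other reduction can remove it, unless $P=NP$.

**Theorem 5.** *For each fixed $s\ge1$ there is a polynomial time algorithm which, given a $D$-complete sample $S$ where $D$ has height $n\ge2$ and omits at most $s$ lengths, finds an agreeing machine with $O(n/\log n)\cdot\mathrm{opt}(S)$ states.*

The algorithm first gives each residual a short list of ways to fill in its missing values. The lists are chosen so that any state of any machine conforms to them on all but a few of the residuals it realizes. A linear program then selects from the lists.

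The first step adapts the degeneracy argument used to orient one-inclusion hypergraphs in multiclass and list learning (Daniely and Shalev-Shwartz, 2014; Charikar and Pabbaraju, 2023). The second uses threshold rounding, as in Hochbaum (1982).

*Proof of Theorem 5.* Let $R$ be the set of nonempty residuals of $S$, so that $|R|<2^n$. The *level* of $S/u\in R$ is $|u|$. It is well defined, since the longest strings in the domain of $S/u$ have length $n-|u|$. A *hole* of a residual of level $\tau$ is a length $m\in[n-\tau]$ with $m+\tau\notin D$. Each residual has at most $s$ holes. A given length is a hole at no more than $s$ levels, and compatible residuals of the same level are equal. Consequently:

$(*)$ For any $m$, a sample contains at most $s$ members of $R$ that have the hole $m$.

Let $X$ be the set of nonempty samples that are unions of at most $s+1$ members of $R$. Then $|X|<2^{n(s+1)}$. For a sample $p$, let $p[m]$ be its restriction to strings of length $m$, which may be empty. Put
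$$K=\lfloor n^{1/(2s)}\rfloor,\qquad r=\lceil2s(s+1)n/\log n\rceil.$$
Then $(K+1)^r>|X|$.

**Lemma 6.** *In polynomial time we can find, for each $f\in R$, a set $X_f\subseteq\{p\in X:p\supseteq f\}$ so that*

(i) *for each hole $m$ of $f$, the restriction $p[m]$ takes at most $K$ values as $p$ ranges over $X_f$;*

(ii) *for each $p\in X$, fewer than $sr$ residuals $f\subseteq p$ have $p\notin X_f$.*

*Proof.* Start with $R'=R$ and $X'=X$. Call a hole $m$ of $f\in R'$ *wide* if $p[m]$ takes more than $K$ values as $p$ ranges over the members of $X'$ containing $f$. Apply the following rules as long as possible.

- If $f\in R'$ has no wide hole, set $X_f=\{p\in X':p\supseteq f\}$ and delete $f$ from $R'$.
- If $p\in X'$ contains fewer than $sr$ members of $R'$, delete $p$ from $X'$.

If $X'$ becomes empty, the first rule empties $R'$. Then (i) holds by construction. So does (ii), because $f\subseteq p$ and $p\notin X_f$ imply that $f$ was still present when $p$ was deleted.

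To see that $X'$ does become empty, call a pair $(R',X')$ *$t$-rich* if $X'$ is nonempty, each member of $X'$ contains at least $st$ members of $R'$, and each member of $R'$ has a wide hole relative to $X'$. If the process stopped with $X'$ nonempty, it would leave an $r$-rich pair. It suffices to show that every $t$-rich pair has $|X'|\ge(K+1)^t$.

We use induction on $t$, the case $t=0$ being clear. For $t\ge1$, let $m$ be the *least* length that is a wide hole of a member of $R'$. Then $p[m]$ takes at least $K+1$ values on $X'$. For each such value $z$, put
$$X^z=\{p\in X':p[m]=z\}.$$
Let $R^z$ consist of those members of $R'$ that do not have the hole $m$ and are contained in some member of $X^z$.

By $(*)$, each member of $X^z$ contains at least $s(t-1)$ members of $R^z$. Now let $f\in R^z$. It has a wide hole, which exceeds $m$, and $m$ is not one of its holes. Hence $f$ is defined on all strings of length $m$, and $f[m]=z$. All members of $X'$ that contain $f$ thus lie in $X^z$, so $f$ still has a wide hole relative to $X^z$.

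Each $(R^z,X^z)$ is therefore $(t-1)$-rich. The sets $X^z$ are disjoint, and the induction is complete. ∎

For $f\in R$ of level $\tau$, restrict each member of $X_f$ to strings of length at most $n-\tau$. Let $\Gamma_f$ be the set of those restrictions that are $[n-\tau]$-complete. Each member of $\Gamma_f$ contains $f$, and $|\Gamma_f|\le K^s$ by Lemma 6(i).

Let $\Gamma$ consist of the members of all the $\Gamma_f$ together with their nonempty residuals. This family has polynomial size. Each member is $[m]$-complete for some $m$, so of any two compatible members of $\Gamma$, one contains the other.

Consider the linear program with nonnegative variables $x_g,y_g$ for $g\in\Gamma$ and $z_f$ for $f\in R$, which minimizes
$$2K^s\sum_{g\in\Gamma}x_g+2\sum_{f\in R}z_f$$
subject to
$$
\begin{aligned}
z_f+\sum_{g\in\Gamma_f}y_g&\ge1 &&(f\in R),\\
y_{g/a}&\ge y_g &&(g\in\Gamma,\ a\in U,\ g/a\ne\varnothing),\\
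\sum_{g'\in\Gamma,\ g'\supseteq g}x_{g'}&\ge y_g &&(g\in\Gamma).
\end{aligned}
$$

**Lemma 7.** *The minimum is at most $2(K^s+sr+s^2)\,\mathrm{opt}(S)$.*

*Proof.* Take a smallest machine that agrees with $S$. Set $y_g=1$ if some state realizes $g$, and $y_g=0$ otherwise. The members of $\Gamma$ realized by one state form a chain. Let $x_g$ be the number of states for which $g$ is the largest member of this chain. Set $z_f=1$ if no member of $\Gamma_f$ is realized by any state, and $z_f=0$ otherwise. These values are feasible, and $\sum_gx_g\le\mathrm{opt}(S)$.

Every $f\in R$ is realized by some state. Fix a state $q$ that realizes at least one member of $R$, and let $p$ be the union of all members of $R$ that it realizes. Let $f_0$ be the one of least level. We obtain $p$ from $f_0$ by adding at most one further residual for each hole of $f_0$, so $p\in X$. Call a hole $m$ of $f_0$ *unfilled* if $p[m]$ is empty.

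Suppose $q$ realizes $f\in R$, that $p\in X_f$, and that no hole of $f$ is an unfilled hole of $f_0$. Then the appropriate restriction of $p$ belongs to $\Gamma_f$ and is realized by $q$, so $z_f=0$. By Lemma 6(ii) and $(*)$, these conditions fail for at most $sr+s^2$ of the residuals realized by $q$. Summing over the states gives $\sum_fz_f\le(sr+s^2)\,\mathrm{opt}(S)$. ∎

Compute an optimal solution of the program, and put
$$Y=\{g\in\Gamma:y_g\ge1/(2K^s)\},\qquad Z=\{f\in R:z_f\ge1/2\}.$$
Let $\Phi$ consist of $Z$ and the maximal members of $Y$. By the first group of constraints, every member of $R\setminus Z$ is contained in a member of $Y$. By the second, $Y$ is closed under taking nonempty residuals. Hence $\Phi$ satisfies the hypothesis of Lemma 1, and we obtain an agreeing machine with $|\Phi|$ states.

Distinct maximal members of $Y$ are incompatible, so no $g'\in\Gamma$ contains two of them. By the third group of constraints, their number is at most $2K^s\sum_gx_g$. Also $|Z|\le2\sum_fz_f$. Lemma 7 now gives
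$$|\Phi|\le2(K^s+sr+s^2)\,\mathrm{opt}(S)=O(n/\log n)\cdot\mathrm{opt}(S),$$
which proves Theorem 5. ∎

The bounds of the two sections meet when one length is omitted.

**Corollary 3.** *Let $\epsilon>0$. Let $\mu=\mu(n)$ be computable in time $2^{O(n)}$, with $\epsilon n\le\mu<n$ for all large $n$. For samples that classify exactly the strings with lengths in $[n]\setminus\{\mu\}$, ratio*
$$\min\bigl(n-\mu+1,\ (8+o(1))\,n/\log n\bigr)$$
*is attainable in polynomial time, while for some $\eta>0$ depending only on $\epsilon$, ratio*
$$(1-2/n)\min\bigl(n-\mu+1,\ \lfloor\eta n/\log n\rfloor\bigr)$$
*is $NP$-hard.*

*Proof.* Let $D=[n]\setminus\{\mu\}$ and $\tau<\tau'<n$. We have $n-\tau\in D_\tau\setminus D_{\tau'}$, and the only possible element of $D_{\tau'}\setminus D_\tau$ is $\mu-\tau$. Thus the two shifts are incomparable iff $\tau<\mu$ and $\tau'-\tau\le n-\mu$. For $0\le h\le\mu$ it follows that
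$$\kappa(D_h)=\min(n-\mu+1,\ \mu-h+1).$$
The upper bound comes from Proposition 1 and the estimate in the proof of Theorem 5 with $s=1$. The lower bound is Theorem 4 with $\epsilon/2$. ∎

## 5. Remarks and Conclusions

The lower bounds hold unchanged for deterministic acceptors. The output of $M_x$ depends only on the state entered, so $M_x$ is an acceptor, and every acceptor gives a machine of the same size. Conversely, a machine gives an acceptor with at most twice as many states, so the upper bounds transfer with a loss of at most a factor of two.

Taking $\mu=\lfloor\epsilon n\rfloor$ in Corollary 3 shows that the missing strings in Theorem 2 may simply be all the strings of one length. If every omitted length is at most $\log n+O(1)$, only $O(n)$ strings are missing, and Angluin's observation gives an exact polynomial time algorithm. Under the exponential time hypothesis, Corollary 2 excludes such an algorithm as soon as one omitted length reaches $c\log^2n$. We have not settled the range in between.

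We have also not determined the best ratio when all lengths up to $\lfloor\epsilon n\rfloor$ are omitted. Theorem 4 shows that ratio $\Omega(n/\log n)$ is $NP$-hard there, and Proposition 1 attains $O(n)$. Theorem 3 and Corollary 3 show that each of these two orders is the true one for some choice of lengths.
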